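# Fractional-order versus integer-order BP neural networks: sample and time separations for sparse targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional-order backpropagation (BP) is reported to generalize better and to train faster than ordinary BP. We prove that both advantages can occur for the Caputo-type rule of Wang, Wen, Gou, Ye and Chen (2017), whose lower terminal is the smallest weight.

Suppose that the $p$ inputs are sub-Gaussian with mean one, and that a fixed number of them have a positive covariance with a bounded label, exceeding that of the others by a gap. For every order $0<\alpha<1$, as $p\to\infty$, the rule trains a fully connected tanh network to the best predictor based on those inputs, however nonlinear. It needs $O(\log p)$ samples and polynomially many iterations. The result uses small Gaussian hidden weights, shifted and rescaled targets, and a learning rate that is constant except for one large step.

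On Gaussian inputs, integer-order BP with a Gaussian first layer cannot beat a constant predictor from $o(p)$ samples, at any depth, width or learning rate. Moreover, the fractional rule learns certain functions of two inputs in polynomial time under small inverse-polynomial gradient noise. For these functions, such integer-order BP, with inverse-polynomial noise and polynomially bounded gradients, needs superpolynomially many iterations even with unlimited data.

**Keywords:** Fractional calculus; Backpropagation; Caputo derivative; Generalization; Sample complexity

## 1. Introduction

Fractional calculus entered neural network training through the proposal to replace the gradient of the error by a derivative of non-integer order (Pu et al., 2015). Wang, Wen, Gou, Ye, and Chen (2017) derived a BP algorithm of this kind from the Caputo derivative. Assuming bounded weights, they proved that the error decreases and that the fractional gradient tends to zero. In their simulations, fractional orders also gave better test accuracy than order one.

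The later theory concerns optimization. Wei, Kang, Yin, and Wang (2020) studied how to reach true extreme points. Shin, Darbon, and Karniadakis (2021) analyzed quadratic objectives, and Aggarwal (2024) obtained rates for smooth convex and nonconvex ones. Wahab, Khan, Naseem, and Ye (2021) questioned whether fractional learning rules offer any benefit. These works leave open the question behind the simulations: can a network trained with fractional order learn something that integer-order training cannot?

We answer this question for the update rule of Wang et al. (2017). The proof depends on their choice of the smallest weight as the lower terminal. This terminal acts as an almost impermeable floor. Weights of useless inputs settle on it, and there the fractional factor nearly cancels their updates. The main contributions are the following.

**(1) For every $0<\alpha<1$, the fractional rule learns a class of nonlinear sparse targets from $O(\log p)$ samples (Theorem 4.1).**

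The inputs are sub-Gaussian with mean one and may be correlated. A fixed number of them must be singled out by their covariance with the label. The dependence on them is otherwise arbitrary, and the bounded label may be noisy. Both layers are trained together, without a penalty, pruning or reinitialization. We prescribe a small initialization, a coding of the targets, and one large step.

**(2) On Gaussian inputs, integer-order BP with a Gaussian first layer needs order $p$ samples (Theorem 4.3).**

This holds for every depth, width and sequence of learning rates, so the gap in sample size is exponential. For sparse majority functions, the fractional rule achieves this gap with a constant learning rate (Theorem 4.2 and Example 5.3).

**(3) The gap in training time can be superpolynomial (Theorem 4.4).**

Here both algorithms have unlimited data and inverse-polynomial gradient noise. The integer-order network has a Gaussian first layer and polynomially bounded gradients. The target depends on two inputs.

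Logarithmic dependence on the dimension is classical for *linear* predictors trained by multiplicative or mirror updates (Littlestone, 1988; Gentile, 2003), or under a sign constraint (Slawski & Hein, 2013). For nonlinear targets, the closest results known to us are the following.

- Cornacchia, Mikulincer, and Mossel (2025) learn sparse Boolean functions with nonzero first-order correlations by layerwise training. They use about $p$ samples.
- Vural and Erdogdu (2024) obtain bounds governed by sparsity for polynomial targets of Gaussian inputs. They add an explicit pruning procedure, reinitialization and layerwise training. Their method also handles targets without first-order correlations, which ours does not.

In Theorem 4.1, the update rule itself selects the inputs, and the target need not be polynomial or continuous.

Several ingredients are borrowed. Selection by marginal correlation is the screening principle of Fan and Lv (2008). Creating features by one large step follows Ba et al. (2022) and Damian, Lee, and Soltanolkotabi (2022). Keeping features almost fixed by rescaling follows Chizat, Oyallon, and Bach (2019). The sample lower bound adapts the rotation argument of Ng (2004); see also Warmuth, Kotłowski, and Amid (2021) and Ghosh, Yu, Warmuth, and Bartlett (2026). The time lower bound uses the method of Abbe and Boix-Adserà (2022). The new part is the analysis of the fractional iteration with its moving terminal, which shows that it escapes both obstructions.

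Section 2 recalls the Caputo derivative, and Section 3 describes the algorithms. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Fractional-order derivative

**Definition 2.1** (*Caputo derivative*). For $0<\alpha<1$, a terminal $c\le t$ and $\varphi\in C^1[c,t]$,
$$
{}_cD_t^\alpha\varphi(t)=\frac1{\Gamma(1-\alpha)}\int_c^t(t-\tau)^{-\alpha}\varphi'(\tau)\,d\tau .
$$

For an affine function this equals
$$
\frac{(t-c)^{1-\alpha}}{\Gamma(2-\alpha)}\,\varphi'(t). \tag{1}
$$
The input of a neuron is affine in each incoming weight. Wang et al. (2017, Eqs. (20) and (24)) apply (1) to this input and propagate the error by the ordinary chain rule. The result is (1) with $\varphi'$ replaced by a partial derivative of the error. For a non-affine error, this is only the leading term of the Caputo integral. All our results concern the algorithm defined by these formulas.

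## 3. Algorithm description

Let $(x_1,\dots,x_p)$ be a random input with label $y\in[0,1]$. The training set consists of $J$ independent copies. We write $\hat{\mathbb E}$ for the average over this set and put $\bar y=\hat{\mathbb E}y$. The value $J=\infty$ is allowed and means $\hat{\mathbb E}=\mathbb E$. For a network $N$ with weights $\mathbf w$ and ideal output $O$, the error is
$$
E(\mathbf w)=\tfrac12\hat{\mathbb E}\,(O-N(\mathbf w,\mathbf x))^2 .
$$

### 3.1. Integer-order BP algorithm

For the lower bounds we allow any finite network with a fully connected first layer:
$$
N(\mathbf w,\mathbf x)=\Phi(\mathbf V\mathbf x,\Theta),\qquad \mathbf w=(\mathbf V,\Theta).
$$
Here $\mathbf V$ has $p$ columns, and $\Theta$ contains the thresholds and all later layers. We assume that $\Phi$ is differentiable and that $E$ can be differentiated under the expectation. The iteration is
$$
\mathbf w^{k+1}=\mathbf w^k-\eta_k\big(\nabla E(\mathbf w^k)+\tau\boldsymbol\xi^k\big). \tag{2}
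$$
The learning rates and the number of iterations are arbitrary and deterministic. The $\boldsymbol\xi^k$ are independent standard Gaussian vectors, and $\tau=0$ gives ordinary BP.

The ideal output is $O=\lambda y+\lambda'$ with $|\lambda|\le1$. The prediction is $\hat y=\pi(N)$ for a measurable map $\pi:\mathbb R\to[0,1]$. The choices of $\lambda,\lambda',\pi$ may depend on the training labels.

The initial weights are independent of the training set. We call the first layer *Gaussian* if the entries of $\mathbf V^0$ are i.i.d. normal, with any mean and variance, and independent of $\Theta^0$.

### 3.2. Fractional-order BP algorithm with the Caputo derivative

We use a three-layer sigmoid network. Thresholds are represented by an extra input $x_0=1$:
$$
N(\mathbf w,\mathbf x)=\tanh\zeta,\qquad \zeta=\sum_{i=1}^n u_i\tanh(\mathbf v_i\cdot\mathbf x),\qquad \mathbf v_i\cdot\mathbf x=\sum_{m=0}^p v_{im}x_m .
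$$
Every weight $w_l$ of either layer is updated by
$$
w_l^{k+1}=w_l^k-\eta_k\,(w_l^k-c_k)^{1-\alpha}\big(\partial_lE(\mathbf w^k)+e_l^k\big),\qquad c_k=\min_l w_l^k. \tag{3}
$$
With $e_l^k=0$ this is the rule of Wang et al. (2017), with constant factors absorbed in $\eta_k$. A smallest weight does not move, so $c_k$ is also the minimum over all iterations up to $k$. The errors $e_l^k$ are included for comparison with (2).

The parameters depend only on $p$, $\alpha$ and a number $\gamma\in(0,1]$:
$$
n=\lceil\log p\rceil,\qquad \theta=(\log p)^{-1/2},\qquad \varepsilon=p^{-12/(\alpha(1-\alpha))},\qquad \eta=p^3\varepsilon^{1+\alpha},
$$
$$
T=\frac{50}{\alpha\gamma},\qquad b=60^{1/\alpha},\qquad L=e^{(\log\log p)^2},\qquad K=\lceil T/\varepsilon\rceil,\qquad K'=\lfloor L/\eta\rfloor .
$$
With independent standard normal variables $\xi_{im}$, the initial weights are
$$
u_i^0=p^{-2},\qquad v_{i0}^0=\varepsilon(b+\theta\xi_{i0}),\qquad v_{im}^0=\varepsilon\theta\xi_{im}\quad(m\ge1). \tag{4}
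$$
The ideal output and the prediction are
$$
O=\frac{y-\bar y-\gamma}{p},\qquad \hat y=\operatorname{clip}(pN+\bar y+\gamma), \tag{5}
$$
where clip is the projection onto $[0,1]$. The choices (4) and (5) are also permitted in Section 3.1.

## 4. Main results

All limits are taken as $p\to\infty$, with $\alpha,\gamma,B,s$ fixed. We use the following assumptions.

**(A1)** $0\le y\le1$, and for $1\le m\le p$ we have $\mathbb Ex_m=1$ and $\mathbb E\exp(x_m^2/B^2)\le2$.

**(A2)** There is a set $S$ of $s\ge1$ inputs such that $\operatorname{Cov}(y,x_m)\ge2\gamma$ for $m\in S$ and $\operatorname{Cov}(y,x_m)\le\gamma/2$ for $m\notin S$.

**(A3)** The joint law of $(\mathbf x_S,y)$ does not depend on $p$.

The algorithm knows neither $S$ nor $s$. Its test error is
$$
\mathcal R=\mathbb E\big(\hat y(\mathbf x)-\mathbb E[y\mid\mathbf x_S]\big)^2,
$$
where the expectation covers the training run and a fresh input.

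**Theorem 4.1.** *Let $0<\alpha<1$ and assume (A1)–(A3). There is a constant $C_0=C_0(B,\gamma)$ with the following property. Let $C_0\log p\le J\le\infty$ and $|e_l^k|\le\varepsilon$. Run (3)–(5) for $K+1+K'$ iterations, with*
$$
\eta_k=\eta\quad(k\ne K),\qquad \eta_K=\eta/\varepsilon^2 .
$$
*Then $\mathcal R\to0$, uniformly in $J$ and in the errors. For large $p$, the number of iterations is at most $p^{24/(\alpha(1-\alpha))}$.*

Without the large step, the rule still finds the relevant inputs.

**Theorem 4.2.** *Under the same assumptions, run (3)–(5) for $\lfloor p^{2\alpha}/\varepsilon\rfloor$ iterations with $\eta_k\equiv\eta$. Then the $L^2$ distance between $N(\mathbf w,\cdot)/(n\varepsilon)$ and*
$$
\Lambda(\mathbf x)=\sum_{m\in S}\big(\alpha(\operatorname{Cov}(y,x_m)-\gamma)\big)^{1/\alpha}x_m
$$
*tends to zero in probability.*

In the next two theorems, $x_1,\dots,x_p$ are independent normal variables with mean one and variance one. They satisfy (A1).

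**Theorem 4.3.** *Let $y=h(\mathbf x_S)$ for a fixed measurable $h:\mathbb R^s\to[0,1]$, and let $J=o(p)$.*

(i) *Every integer-order BP algorithm with a Gaussian first layer satisfies $\liminf\mathcal R\ge\operatorname{Var}(y)$.*

(ii) *If the first layer has $o(p)$ neurons, the same holds for every initialization chosen independently of $S$, with $\mathcal R$ averaged over all sets $S$ of size $s$.*

The value $\operatorname{Var}(y)$ is the error of the best constant prediction.

**Theorem 4.4.** *For every $0<\alpha<1$ there are functions $h_p:\mathbb R^2\to[0,1]$ such that the following hold for $y=h_p(x_1,x_2)$ and $S=\{1,2\}$.*

(i) *The algorithm of Theorem 4.1, with $\gamma=1/20$ and any $C_0\log p\le J\le\infty$, has $\mathcal R\to0$. This holds with exact gradients, and also with independent Gaussian errors of standard deviation $\varepsilon^2$.*

(ii) *Fix any $D>0$. Consider an integer-order BP algorithm with a Gaussian first layer, $J=\infty$, noise $\tau\ge p^{-D}$ and at most $p^D$ iterations. Suppose that, with probability tending to one, $\mathbb E_{\mathbf x}|\nabla_{\mathbf w}N(\mathbf w^k,\mathbf x)|^2\le p^D$ at all iterations. Then $\liminf\mathcal R\ge1/16$.*

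For the tanh network with bounded ideal outputs, $|\partial E/\partial u_i|$ is bounded. The gradient condition in (ii) therefore holds, for some $D$, whenever the width, initial weights, learning rates, noise and number of iterations are polynomially bounded.

## 5. Examples

The following examples are consequences of the theorems. We report no simulations.

**Example 5.1** (*Monotone targets*). Let the inputs be independent and satisfy (A1) and (A3). Let $\mathbb E[y\mid\mathbf x]=h(\mathbf x_S)$, with $h$ nondecreasing in each variable. If $\mathbf x'$ is obtained by resampling $x_m$, then
$$
\operatorname{Cov}(y,x_m)=\tfrac12\mathbb E\big[(h(\mathbf x_S)-h(\mathbf x'_S))(x_m-x_m')\big].
$$
This is positive for every input on which $h$ essentially depends, and zero for the others. Thus Theorem 4.1, with small $\gamma$, covers every nonconstant monotone target of finitely many inputs.

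**Example 5.2** (*Other targets*). With independent inputs, supply the reflection $2-x_m$ together with each $x_m$. Then (A2) holds for small $\gamma$ whenever every relevant input has nonzero covariance with the label.

For independent bits, shifted to have mean one, this covariance is a nonzero polynomial in the bit probabilities. Hence every nonconstant Boolean function of $s$ bits, including parity, is learned from $O(\log p)$ samples for almost all values of those probabilities. This is the class considered by Cornacchia et al. (2025).

**Example 5.3** (*Majority with a constant learning rate*). For the Gaussian inputs of Section 4, let $y=1$ if $\sum_{m\in S}x_m>s$, and $y=0$ otherwise. The covariances on $S$ all equal $(2\pi s)^{-1/2}$. For small $\gamma$, the function $\Lambda$ is therefore a positive multiple of $\sum_{m\in S}x_m$.

By Theorem 4.2, comparing the output with the fixed level $n\varepsilon\,\mathbb E\Lambda$ has misclassification probability tending to zero with $O(\log p)$ samples. Theorem 4.3 rules this out for integer-order BP with a Gaussian first layer and $o(p)$ samples.

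The order $\log p$ is optimal. For $s=1$, given the inputs and the internal randomness, a learner can return at most $2^J$ predictors. Each of them is close to at most one of the $p$ possible targets.

## 6. Conclusions

We have shown that the fractional BP rule can reduce the sample size exponentially, and the number of noisy gradient iterations superpolynomially, relative to integer-order BP with a Gaussian first layer.

The factor $(w-c)^{1-\alpha}$ plays three roles in the proof. Since $\alpha>0$, useless weights come close to the terminal in bounded rescaled time. Since $\alpha<1$, they then barely respond to a large step. The same factor turns small initial differences between neurons into linearly independent features.

The results are asymptotic and use specially chosen parameters. They do not identify the best order for a given dataset. The lower bounds do not cover other coordinate-dependent methods, such as $\ell_1$ penalties or pruning. Whether Theorem 4.1 holds without the large step, or without the covariance gap (A2), remains open.

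## Appendix

Throughout, $p$ is large. Constants $C$ and $O(\cdot)$ do not depend on $p$, $J$, the indices or the errors $e_l^k$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_J$ and $\|\cdot\|$ for the empirical and population $L^2$ norms. Put
$$
S_0=S\cup\{0\},\qquad \mathbf z=(x_m)_{m\in S_0},\qquad Y=y-\bar y-\gamma,\qquad \rho_m=\hat{\mathbb E}[Yx_m].
$$
Then $|Y|\le2$ and $\rho_0=-\gamma$. Also put
$$
\delta=\varepsilon^{1/\alpha},\qquad \kappa=-c_0/\varepsilon,\qquad q_{im}^k=(v_{im}^k-c_k)/\varepsilon .
$$
By the choice of $\varepsilon$,
$$
\varepsilon^\alpha\le p^{-12},\qquad \delta^{1-\alpha}=\delta/\varepsilon\le p^{-12}. \tag{6}
$$

Let $\Omega$ be the event on which, for all indices,
$$
\|x_m\|_J\le C,\qquad \rho_m\ge\gamma/2\ \ (m\in S),\qquad \rho_m\le-\gamma/4\ \ (m\notin S), \tag{7}
$$
$$
1\le\kappa\le2,\qquad \theta|\xi_{im}|\le2,\qquad \theta|\xi_{im}|\le\tfrac12\ \ (m\in S_0). \tag{8}
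$$
On $\Omega$ we also have $|\rho_m|\le C$.

We check that $\mathbb P(\Omega)\to1$. Markov's inequality and (A1) give $\mathbb P(\|x_m\|_J^2>2B^2)\le(2e^{-2})^J$. Moreover, $\rho_m=\hat{\mathbb E}[yx_m]-(\bar y+\gamma)\hat{\mathbb E}x_m$ is built from averages of sub-Gaussian variables. If $C_0(B,\gamma)$ is large, a union bound shows that, with probability tending to one, every $\rho_m$ is within $\gamma/4$ of $\operatorname{Cov}(y,x_m)-\gamma$. This gives (7).

Since $\log(np)\sim\log p$, the largest and smallest of the numbers $\theta\xi_{im}$, $m\ge1$, tend to $\pm\sqrt2$ in probability. Only $O(\log p)$ variables have $m\in S_0$. This gives (8).

### A.1. The trajectory

Define
$$
r_{im}^k=-p^3\big(\partial_{v_{im}}E(\mathbf w^k)+e^k_{v_{im}}\big).
$$

**Lemma A.1.** *Suppose that $k\varepsilon\le p^{2\alpha}$ and that the first $k$ iterations use the rate $\eta$. On $\Omega$ the following hold.*

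(a) *We have $|p^2u_i^k-1|\le1/p$, $|v_{im}^k|\le\varepsilon p^3$ and $-3\varepsilon\le c_k\le-\varepsilon$. For $m\notin S$, $|v_{im}^k|\le C\varepsilon$. Furthermore,*
$$
r_{im}^k=\rho_m+O(1/p),\qquad |\partial_{u_i}E(\mathbf w^k)+e^k_{u_i}|\le C\varepsilon p^4. \tag{9}
$$

(b) *For $m\in S$, and also for $m=0$ when $k\le K$,*
$$
(q_{im}^k)^\alpha=(q_{im}^0)^\alpha+\alpha k\varepsilon\,(\rho_m+O(1/p)). \tag{10}
$$

(c) *If $k=K$, then $q_{im}^K\le C\delta$ for $m\notin S_0$.*

**Proof.** We use induction on the first two bounds in (a). They hold at $k=0$.

*Gradients.* At any step where these bounds hold, (7) gives $\|\mathbf v_i\cdot\mathbf x\|_J\le C\varepsilon p^4$ and $p\|\zeta\|_J\le C\varepsilon p^4$. We have
$$
-p^3\partial_{v_{im}}E=p^2u_i\,\hat{\mathbb E}\big[(Y-p\tanh\zeta)\tanh'(\zeta)\tanh'(\mathbf v_i\cdot\mathbf x)\,x_m\big].
$$
Since $|\tanh t|\le|t|$ and $0\le1-\tanh't\le|t|$, the Cauchy–Schwarz inequality shows that this average is $\rho_m+O(\varepsilon p^4)$. Similarly, $|\partial_{u_i}E|\le C\|\mathbf v_i\cdot\mathbf x\|_J$. Thus (9) holds at every such step.

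*Output weights.* Since $0<u_i-c_k\le1$, one step changes $u_i$ by at most $Cp^7\varepsilon^{2+\alpha}$. There are at most $p^2/\varepsilon$ steps, so the total change is less than $p^{-3}$. This preserves the bound on $u_i$. In particular the $u_i$ stay positive, and the terminal is attained by a hidden weight.

*The terminal.* Put $d_k=(c_k-c_{k+1})/\varepsilon\ge0$. Omitting the indices $i,m$, rule (3) becomes
$$
q^{k+1}=q^k+\varepsilon r^k(q^k)^{1-\alpha}+d_k. \tag{11}
$$
For every $q\ge0$,
$$
q-C\varepsilon q^{1-\alpha}\ge-(C\varepsilon)^{1/\alpha},
$$
because the left side is negative only if $q<(C\varepsilon)^{1/\alpha}$. As $|r^k|\le C$, this bounds how far a weight can fall below the old terminal. Hence
$$
0\le d_k\le C_1\delta .
$$
By (6), the sum of all $d_k$ is $O(p^{-10})$, so $c_k\ge-3\varepsilon$. For $m\notin S$ we have $r_{im}^k\le-\gamma/5$. These weights are therefore nonincreasing and lie above $c_k$, which gives $|v_{im}^k|\le C\varepsilon$.

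*Weights away from the terminal.* If $q^k\ge1/2$, Taylor's formula applied to (11) gives
$$
(q^{k+1})^\alpha=(q^k)^\alpha+\alpha\varepsilon r^k+O(\varepsilon^2+\delta)=(q^k)^\alpha+\alpha\varepsilon(\rho_m+O(1/p)).
$$
For $m\in S$, the gap starts at $\kappa+\theta\xi_{im}\ge1/2$ and is nondecreasing. This proves (10) for such $m$. It also gives $q_{im}^k\le Cp^2$, which closes the induction.

For $m=0$ we have $q^0\ge b$. Induction on $k\le K$ gives $(q^k)^\alpha\ge60-\alpha\gamma T-o(1)\ge9$. So (10) holds in this case too.

*Weights approaching the terminal.* Let $m\notin S_0$, so that $q^0\le4$. Choose $C_2$ with $\gamma C_2^{1-\alpha}/10\ge C_1$. If $q^k\ge C_2\delta$, then $d_k\le\varepsilon\gamma(q^k)^{1-\alpha}/10$. By (11) and concavity,
$$
0\le q^{k+1}\le q^k-\frac{\varepsilon\gamma}{10}(q^k)^{1-\alpha},\qquad (q^{k+1})^\alpha\le(q^k)^\alpha-\frac{\alpha\varepsilon\gamma}{10}.
$$
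Since $\alpha K\varepsilon\gamma/10\ge5>4^\alpha$, the gap falls below $C_2\delta$ by step $K$. Below this level it grows by at most $C_1\delta$ in one step, and above this level it decreases. It therefore remains at most $(C_1+C_2)\delta$. ∎

Let $\mathbf a_i=(v_{im}^{K+1})_{m\in S_0}$ and $\boldsymbol\xi_i=(\xi_{im})_{m\in S_0}$.

**Lemma A.2.** *On $\Omega$, after the large step,*
$$
|u_i^{K+1}|\le2p^{-2},\qquad |v_{im}^{K+1}|\le Cp^{-12}\ \ (m\notin S_0),\qquad |\mathbf a_i|\le C,\qquad -C\le c_{K+1}\le-\gamma/2 .
$$
*There are a vector $\bar{\mathbf a}$ and a diagonal matrix $\Sigma$, the same for all $i$, such that $\bar{\mathbf a}$, $\Sigma$ and $\Sigma^{-1}$ have norms at most $C$ and*
$$
\mathbf a_i=\bar{\mathbf a}+\theta\Sigma\boldsymbol\xi_i+O(\theta^2|\boldsymbol\xi_i|^2+1/p). \tag{12}
$$

**Proof.** By (9), the large step changes $u_i$ by at most $Cp^7\varepsilon^\alpha\le Cp^{-5}$. For the hidden weights it reads
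$$
v_{im}^{K+1}=v_{im}^K+r_{im}^K(q_{im}^K)^{1-\alpha}.
$$
For $m\notin S_0$, this is $O(\varepsilon+\delta^{1-\alpha})=O(p^{-12})$ by Lemma A.1. For $m\in S_0$, (10) gives
$$
v_{im}^{K+1}=\Psi_m(\kappa_m+\theta\xi_{im})+O(1/p),\qquad \Psi_m(q)=\rho_m\,(q^\alpha+\alpha T\rho_m)^{(1-\alpha)/\alpha}.
$$
Here $\kappa_m=\kappa$ for $m\in S$, and $\kappa_0=\kappa+b$.

On $|q-\kappa_m|\le1/2$, the numbers $q$, $|\rho_m|$ and $q^\alpha+\alpha T\rho_m$ lie between positive constants. Hence $\Psi_m$ and $\Psi_m''$ are bounded, and the absolute value of
$$
\Psi_m'(q)=(1-\alpha)\rho_m\,q^{\alpha-1}(q^\alpha+\alpha T\rho_m)^{(1-2\alpha)/\alpha}
$$
lies between positive constants. Taylor's formula gives (12), with $\bar a_m=\Psi_m(\kappa_m)$ and $\Sigma_{mm}=\Psi_m'(\kappa_m)$.

Finally, $\Psi_0\le-\gamma$ on this interval, because $q^\alpha-\alpha T\gamma\ge10$. This gives the bounds on $c_{K+1}$. ∎

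The terminal is now far below the output weights, so they can take either sign. Define
$$
\phi_i(\mathbf z)=\tanh(\mathbf a_i\cdot\mathbf z),\qquad F(\mathbf W)=\tfrac12\hat{\mathbb E}(Y-\mathbf W\cdot\boldsymbol\phi)^2,\qquad \mu=|c_{K+1}|^{1-\alpha}.
$$

**Lemma A.3.** *On $\Omega$ there is $\mathbf W\in\mathbb R^n$ with $\sum_i|W_i|\le L$ such that the final network satisfies $\|pN-\mathbf W\cdot\boldsymbol\phi\|=o(1)$, and*
$$
F(\mathbf W)\le F(\mathbf W^*)+C|\mathbf W^*|^2/L\qquad\text{for every }\mathbf W^*\in\mathbb R^n. \tag{13}
$$

**Proof.** Consider the auxiliary sequence
$$
\mathbf W^0=0,\qquad \mathbf W^{j+1}=\mathbf W^j-\eta\mu\nabla F(\mathbf W^j),
$$
and put $\mathbf W=\mathbf W^{K'}$. The function $F$ is a convex quadratic whose Hessian has norm at most $n$. Since $\eta\mu n\le1$, the iteration map is nonexpansive, and the standard descent inequalities hold:
$$
|\mathbf W^{j+1}-\mathbf W^j|^2\le2\eta\mu\,\big(F(\mathbf W^j)-F(\mathbf W^{j+1})\big),
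$$
$$
2\eta\mu\,\big(F(\mathbf W^{j+1})-F(\mathbf W^*)\big)\le|\mathbf W^j-\mathbf W^*|^2-|\mathbf W^{j+1}-\mathbf W^*|^2 .
$$
Summing the second gives (13). Summing the first and using Cauchy–Schwarz gives $|\mathbf W^j|^2\le2\eta\mu jF(0)\le CL$. In particular, $\sum_i|W_i|\le\sqrt{CnL}\le L$.

Put $\mathbf U^j=p\,\mathbf u^{K+1+j}$. We prove by induction on $j\le K'$ that
$$
|\mathbf U^j-\mathbf W^j|\le p^{-1/2},\qquad |v_{im}^{K+1+j}-v_{im}^{K+1}|\le p^{-7/4}. \tag{14}
$$
This holds at $j=0$. Note that $n$ and $L$ are $p^{o(1)}$.

Under (14), the quantities $\sum_i|u_i|$, $|\zeta|$ and $|O-N|$ are at most $p^{-1+o(1)}$ for every input. Hence $|\partial_{v_{im}}E|\le p^{-2+o(1)}$. All fractional factors are bounded and $\eta K'\le L$. The total movement of $v_{im}$, including the errors, is therefore at most $p^{-2+o(1)}$. This preserves the second bound in (14).

That bound and Lemma A.2 show that $\mathbf v_i\cdot\mathbf x-\mathbf a_i\cdot\mathbf z$ has norm $O(p^{-3/4})$ in both $L^2$ norms. Using $|\tanh\zeta-\zeta|\le|\zeta|^3$, we obtain
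$$
\|pN-\mathbf U^j\cdot\boldsymbol\phi\|_J+\|pN-\mathbf U^j\cdot\boldsymbol\phi\|\le p^{-3/4+o(1)}. \tag{15}
$$
Consequently,
$$
p\,\partial_{u_i}E=-\hat{\mathbb E}\big[(Y-pN)\tanh'(\zeta)\tanh(\mathbf v_i\cdot\mathbf x)\big]=\partial_iF(\mathbf U^j)+O(p^{-3/4+o(1)}).
$$
The terminal has moved by at most $p^{-7/4}$, so the fractional factor of $u_i$ is $\mu+O(p^{-1+o(1)})$. Since $|\nabla F(\mathbf U^j)|\le p^{o(1)}$, it follows that
$$
\big|\mathbf U^{j+1}-\mathbf U^j+\eta\mu\nabla F(\mathbf U^j)\big|\le\eta p^{-2/3}.
$$
By nonexpansiveness,
$$
|\mathbf U^{j+1}-\mathbf W^{j+1}|\le|\mathbf U^0|+Lp^{-2/3}\le p^{-1/2}.
$$
This proves (14). The assertion about the final network follows from (14) and (15). ∎

### A.2. Approximation by the learned features

The vectors $\mathbf a_i$ cluster around $\bar{\mathbf a}$. We therefore approximate by derivatives with respect to the weights, a device familiar from Leshno, Lin, Pinkus, and Schocken (1993). For a multi-index $\beta$ over $S_0$, put
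$$
\phi_{\mathbf a,\beta}(\mathbf z)=\partial_{\mathbf a}^\beta\tanh(\mathbf a\cdot\mathbf z)=\mathbf z^\beta\tanh^{(|\beta|)}(\mathbf a\cdot\mathbf z).
$$

**Lemma A.4.** *For every $\mathbf a\in\mathbb R^{s+1}$, the functions $\phi_{\mathbf a,\beta}$ span a dense subspace of $L^2$ of the law of $\mathbf z$.*

**Proof.** Let $\psi\in L^2$ be orthogonal to all of them. Fix $\beta$ and set
$$
G(t)=\mathbb E\big[\psi(\mathbf z)\,\mathbf z^\beta\tanh^{(|\beta|+1)}(\mathbf a\cdot\mathbf z+t)\big].
$$
The factor $\psi\mathbf z^\beta$ is integrable, and each derivative of tanh is bounded and holomorphic on $|\operatorname{Im}t|<1$. Hence $G$ is analytic on $\mathbb R$. Since $z_0=1$, every derivative of $G$ at zero is the inner product of $\psi$ with some $\phi_{\mathbf a,\beta'}$. Thus $G\equiv0$.

The Fourier transform of $G$ is
$$
(\mathrm i\omega)^{|\beta|}\,\frac{\pi\omega}{\sinh(\pi\omega/2)}\;\mathbb E\big[\psi\,\mathbf z^\beta e^{\mathrm i\omega\,\mathbf a\cdot\mathbf z}\big].
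$$
The last expectation therefore vanishes for $\omega\neq0$. Letting $\omega\to0$ gives $\mathbb E[\psi\mathbf z^\beta]=0$.

By (A1), the function $\boldsymbol\omega\mapsto\mathbb E[\psi e^{\mathrm i\boldsymbol\omega\cdot\mathbf z}]$ is entire. All its Taylor coefficients vanish, so $\psi=0$ almost surely. ∎

Let $\sigma^2=\mathbb E(y-\mathbb E[y\mid\mathbf z])^2$.

**Lemma A.5.** *The vector $\mathbf W$ of Lemma A.3 satisfies $2F(\mathbf W)\le\sigma^2+o_{\mathbb P}(1)$.*

**Proof.** Fix $\chi>0$. Constants in this proof may depend on $\chi$. On $\Omega$, the pair $(\bar{\mathbf a},\bar y+\gamma)$ lies in a fixed compact set $\mathcal K$.

By Lemma A.4, for each $(\mathbf a,t)\in\mathcal K$ there is a finitely supported coefficient vector $(\lambda_\beta)$ with
$$
\mathbb E\Big(y-t-\sum_\beta\lambda_\beta\phi_{\mathbf a,\beta}\Big)^2<\sigma^2+\chi .
$$
The same coefficients work in a neighborhood of $(\mathbf a,t)$. By compactness, a finite list of coefficient vectors suffices. Let all of them be supported on $|\beta|\le d$.

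For each vector in the list, the integrand is continuous in $(\mathbf a,t)$ and has an integrable bound on $\mathcal K$. The law of large numbers therefore holds uniformly on $\mathcal K$. With probability tending to one, some vector in the list satisfies
$$
\Big\|Y-\sum_\beta\lambda_\beta\phi_{\bar{\mathbf a},\beta}\Big\|_J^2\le\sigma^2+2\chi. \tag{16}
$$

Let $M$ be the number of multi-indices with $|\beta|\le d$. Then $M\le n$ for large $p$. By (12),
$$
\mathbf a_i=\bar{\mathbf a}+\theta\Sigma\boldsymbol\xi_i',\qquad \boldsymbol\xi_i'=\boldsymbol\xi_i+o_{\mathbb P}(1)\qquad(i\le M).
$$
The square matrix $(\boldsymbol\xi_i^\beta)_{i\le M,\,|\beta|\le d}$ is almost surely invertible, because its determinant is a nonzero polynomial in Gaussian variables. Its law does not depend on $p$.

Hence, with probability at least $1-\chi-o(1)$, the vectors $\boldsymbol\xi_i'$ and the inverse of the matrix $((\Sigma\boldsymbol\xi_i')^\beta)$ are bounded by a constant. On this event, solve
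$$
\sum_{i\le M}W_i^*\frac{(\theta\Sigma\boldsymbol\xi_i')^\beta}{\beta!}=\lambda_\beta\qquad(|\beta|\le d),
$$
and put $W_i^*=0$ for $i>M$. Then $|\mathbf W^*|\le C\theta^{-d}$. Taylor's formula in $\mathbf a$ gives
$$
\Big|\mathbf W^*\cdot\boldsymbol\phi-\sum_\beta\lambda_\beta\phi_{\bar{\mathbf a},\beta}\Big|\le C\theta|\mathbf z|^{d+1}.
$$
The right side has empirical norm $o_{\mathbb P}(1)$. Also $|\mathbf W^*|^2/L\le C(\log p)^d/L\to0$. By (13) and (16), $2F(\mathbf W)\le\sigma^2+3\chi$ with probability at least $1-\chi-o(1)$. Since $\chi$ is arbitrary, the lemma follows. ∎

### A.3. Proofs of the theorems

**Proof of Theorem 4.1.** Put $G=\bar y+\gamma+\mathbf W\cdot\boldsymbol\phi$. Clipping does not increase the error, so Lemma A.5 gives
$$
\hat{\mathbb E}(y-\operatorname{clip}G)^2\le\sigma^2+o_{\mathbb P}(1). \tag{17}
$$

Fix $M>0$. For $|\mathbf z|\le M$, all arguments $\mathbf a_i\cdot\mathbf z$ lie in a fixed interval. Since tanh is analytic there, polynomials approximate it at a geometric rate. Degree $O(\log L)$ gives accuracy $L^{-2}$. As $\sum_i|W_i|\le L$, the function $G$ is within $1/L$, on this ball, of a polynomial of that degree.

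These polynomials form a deterministic linear space $\mathcal V$ of dimension
$$
O((\log\log p)^{2s})=o(J).
$$
We use the following standard fact (Györfi, Kohler, Krzyżak, & Walk, 2002, Theorems 9.1, 9.4 and 9.5). If $\dim\mathcal V/J\to0$, the sample means of
$$
(y-\operatorname{clip}P(\mathbf z))^2\,\mathbf 1_{\{|\mathbf z|\le M\}},\qquad P\in\mathcal V,
$$
converge uniformly to their expectations, in probability. Together with (17), this yields, for a fresh pair $(\mathbf z,y)$,
$$
\mathbb E_{\mathbf z,y}(y-\operatorname{clip}G)^2\le\sigma^2+\mathbb P(|\mathbf z|>M)+o_{\mathbb P}(1).
$$
The left side equals $\sigma^2+\|\operatorname{clip}G-\mathbb E[y\mid\mathbf z]\|^2$. Since $M$ is arbitrary, the last norm tends to zero in probability.

By Lemma A.3, $\|\hat y-\operatorname{clip}G\|\to0$ on $\Omega$. The squared error is bounded by one, so $\mathcal R\to0$. All estimates are uniform in $J$ and in the errors. Finally, $K+1+K'\le\varepsilon^{-2}$ for large $p$. ∎

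**Proof of Theorem 4.2.** At $k=\lfloor p^{2\alpha}/\varepsilon\rfloor$, Lemma A.1 gives, uniformly in $i$,
$$
v_{im}^k=\varepsilon p^2\big((\alpha\rho_m)^{1/\alpha}+o(1)\big)\quad(m\in S),\qquad \sum_{m\notin S}|v_{im}^k|\le C\varepsilon p,\qquad p^2u_i^k\to1 .
$$
For $m\in S$, $\rho_m\to\operatorname{Cov}(y,x_m)-\gamma$ in probability. Hence $(n\varepsilon)^{-1}\sum_iu_i\,\mathbf v_i\cdot\mathbf x$ tends to $\Lambda$ in $L^2$, in probability.

The population $L^4$ norm of $\mathbf v_i\cdot\mathbf x$ is $O(\varepsilon p^2)$, and $|\tanh t-t|\le t^2$. Restoring the two activation functions therefore changes the normalized output by $O(\varepsilon p^2)$ in $L^2$. ∎

For the lower bounds, write $\mathbf x=\mathbf 1+\mathbf g$, where $\mathbf 1=(1,\dots,1)\in\mathbb R^p$ and $\mathbf g$ is standard Gaussian. For an orthogonal matrix $R$, the map $(\mathbf V,\Theta)\mapsto(\mathbf VR,\Theta)$ is an isometry of the weight space. It replaces $N(\mathbf w,\mathbf x)$ by $N(\mathbf w,R\mathbf x)$.

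If this map preserves $E$ and the initial law, then it preserves the law of every iterate of (2). A Gaussian first layer has an invariant law whenever $R\mathbf 1=\mathbf 1$.

**Proof of Theorem 4.3.** Let $H$ be the span of $\mathbf 1$ and the training inputs. In case (ii), include the rows of $\mathbf V^0$ and choose $S$ uniformly at random. Let $P$ be the projection onto $H$, and put $P^\perp=I-P$. For the standard basis vectors $\mathbf e_m$,
$$
\mathbb E\sum_{m\in S}|P\mathbf e_m|^2=\frac sp\,\mathbb E\dim H\to0. \tag{18}
$$
In case (i), this follows from exchangeability of the coordinates. In case (ii), it follows from independence of $S$ and $H$.

Condition on $S$ and the training set, and in case (ii) also on $\mathbf w^0$. Let $\tilde y(\mathbf x)$ be the conditional mean of the prediction. The invariance above applies to every $R$ that fixes $H$ pointwise. Hence $\tilde y(\mathbf 1+\mathbf g)$ depends only on $(P\mathbf g,|P^\perp\mathbf g|)$.

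Take an independent standard Gaussian vector $\mathbf g'$ and set
$$
\mathbf g''=P\mathbf g+\frac{|P^\perp\mathbf g|}{|P^\perp\mathbf g'|}P^\perp\mathbf g' .
$$
Given also $(P\mathbf g,|P^\perp\mathbf g|)$, the vectors $\mathbf g$ and $\mathbf g''$ are independent and identically distributed. Jensen's inequality and the conditional variance bound give
$$
\mathcal R\ge\mathbb E(\tilde y-y)^2\ge\tfrac12\mathbb E\big(h(\mathbf 1_S+\mathbf g_S)-h(\mathbf 1_S+\mathbf g''_S)\big)^2. \tag{19}
$$

The ratio in the definition of $\mathbf g''$ tends to one in probability. With (18), this shows that $\mathbf g''_S-\mathbf g'_S\to0$ in probability. Both vectors are standard Gaussian in $\mathbb R^s$. Approximating $h$ in Gaussian $L^2$ by bounded uniformly continuous functions, we may replace $\mathbf g''$ by $\mathbf g'$ in (19) at a cost of $o(1)$. The resulting expression equals $\operatorname{Var}(y)$. ∎

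**Proof of (i) of Theorem 4.4.** The theorem of Hobby and Rice (1965) states that, given finitely many integrable functions on an interval, some function with values $\pm1$ is orthogonal to all of them. After a change of variable, it gives for each $\ell\ge2$ a function $\psi_\ell:\mathbb R\to\{-1,1\}$ that is orthogonal, under the standard Gaussian law, to all polynomials of degree less than $\ell$.

Put $\boldsymbol\nu_0=(\mathbf e_1-\mathbf e_2)/\sqrt2$ and
$$
y_0=\tfrac14+\tfrac12\mathbf 1_{\{x_1+x_2>2\}},\qquad y=y_0+\tfrac14\psi_\ell(\boldsymbol\nu_0\cdot\mathbf x). \tag{20}
$$
Then $0\le y\le1$. Its covariance with each of $x_1$ and $x_2$ is $1/(4\sqrt\pi)>1/10$, and its other covariances vanish. So (A1)–(A3) hold with $\gamma=1/20$.

For each fixed $\ell$, Theorem 4.1 gives $p_\ell$ such that $\mathcal R\le1/\ell$ for all $p\ge p_\ell$ and all admissible $J$ and errors. The algorithm does not depend on $\ell$. Take the $p_\ell$ strictly increasing, and define $h_p$ by (20) for $p_\ell\le p<p_{\ell+1}$. Then $\mathcal R\to0$ and $\ell=\ell(p)\to\infty$.

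Polynomially many Gaussian errors of standard deviation $\varepsilon^2$ are all at most $\varepsilon$ in absolute value with probability tending to one. This proves (i). ∎

**Proof of (ii) of Theorem 4.4.** Let $\boldsymbol\nu,\boldsymbol\nu'$ be independent uniform unit vectors orthogonal to $\mathbf 1$ and $\mathbf e_1+\mathbf e_2$. Write $\psi_{\boldsymbol\nu}(\mathbf x)=\psi_{\ell(p)}(\boldsymbol\nu\cdot\mathbf x)$. Expansion in Hermite polynomials gives
$$
|\langle\psi_{\boldsymbol\nu},\psi_{\boldsymbol\nu'}\rangle|\le|\boldsymbol\nu\cdot\boldsymbol\nu'|^{\ell(p)}.
$$
For each fixed $j$, $\mathbb E(\boldsymbol\nu\cdot\boldsymbol\nu')^{2j}=O(p^{-j})$. Since $\ell(p)\to\infty$, the number
$$
\omega_p=\big(\mathbb E\langle\psi_{\boldsymbol\nu},\psi_{\boldsymbol\nu'}\rangle^2\big)^{1/2}
$$
decays faster than every power of $p$. It is the Hilbert–Schmidt norm of the operator $\mathbb E_{\boldsymbol\nu}[\psi_{\boldsymbol\nu}\otimes\psi_{\boldsymbol\nu}]$. Therefore
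$$
\mathbb E_{\boldsymbol\nu}\langle f,\psi_{\boldsymbol\nu}\rangle^2\le\omega_p\|f\|^2\qquad(f\in L^2). \tag{21}
$$

Let $\mathbb P_0$ be the law of the trajectory trained on $y_0$, with the same $\lambda,\lambda',\pi$. It is invariant under all orthogonal maps fixing $\mathbf 1$ and $\mathbf e_1+\mathbf e_2$. The gradients for $y_0$ and $y$ differ by $\Delta_{\boldsymbol\nu_0}(\mathbf w)$, where
$$
\Delta_{\boldsymbol\nu}(\mathbf w)=\frac\lambda4\,\mathbb E_{\mathbf x}\big[\psi_{\boldsymbol\nu}(\mathbf x)\nabla_{\mathbf w}N(\mathbf w,\mathbf x)\big].
$$

Let $\mathcal A$ be the invariant set of weights on which $\mathbb E_{\mathbf x}|\nabla_{\mathbf w}N|^2\le p^D$. Let $\mathbb P_1$ be the law of the trajectory that uses the gradient for $y$ on $\mathcal A$ and the gradient for $y_0$ elsewhere. By hypothesis, $\mathbb P_1$ is within $o(1)$ of the true law in total variation.

Under $\mathbb P_0$, invariance lets us replace $\boldsymbol\nu_0$ by a uniform $\boldsymbol\nu$. Applying (21) to each component of $\nabla_{\mathbf w}N$ gives
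$$
\mathbb E_0\big[|\Delta_{\boldsymbol\nu_0}(\mathbf w^k)|^2\,\mathbf 1_{\mathcal A}(\mathbf w^k)\big]\le p^D\omega_p .
$$
The chain rule for relative entropy, applied to the Gaussian transitions, yields
$$
\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le p^D\,\frac{p^D\omega_p}{2\tau^2}\le p^{4D}\omega_p\to0 .
$$
By Pinsker's inequality, the true law is within $o(1)$ of $\mathbb P_0$ in total variation.

Invariance and (21) also give $\mathbb E_0\langle\hat y,\psi_{\boldsymbol\nu_0}\rangle^2\le\omega_p$. The variables $x_1+x_2$ and $x_1-x_2$ are independent, so $\langle y,\psi_{\boldsymbol\nu_0}\rangle=1/4$. Since $\|\psi_{\boldsymbol\nu_0}\|=1$,
$$
\mathbb E_0\|\hat y-y\|^2\ge\mathbb E_0\big(\tfrac14-\langle\hat y,\psi_{\boldsymbol\nu_0}\rangle\big)^2\ge\tfrac1{16}-o(1).
$$
The squared error is bounded by one, so the same lower bound holds under the true law. ∎

## References

Abbe, E., & Boix-Adserà, E. (2022). On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113.

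Aggarwal, A. (2024). Convergence analysis of fractional gradient descent. *Transactions on Machine Learning Research*. arXiv:2311.18426.

Ba, J., Erdogdu, M. A., Suzuki, T., Wang, Z., Wu, D., & Yang, G. (2022). High-dimensional asymptotics of feature learning: how one gradient step improves the representation. In *Advances in Neural Information Processing Systems*, 35.

Chizat, L., Oyallon, E., & Bach, F. (2019). On lazy training in differentiable programming. In *Advances in Neural Information Processing Systems*, 32.

Cornacchia, E., Mikulincer, D., & Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Damian, A., Lee, J. D., & Soltanolkotabi, M. (2022). Neural networks can learn representations with gradient descent. In *Conference on Learning Theory*.

Fan, J., & Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

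Gentile, C. (2003). The robustness of the p-norm algorithms. *Machine Learning*, 53, 265–299.

Ghosh, A., Yu, B., Warmuth, M., & Bartlett, P. (2026). Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.

Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A distribution-free theory of nonparametric regression*. Springer.

Hobby, C. R., & Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16, 665–670.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 861–867.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 285–318.

Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *International Conference on Machine Learning*.

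Pu, Y., Zhou, J., Zhang, Y., Zhang, N., Huang, G., & Siarry, P. (2015). Fractional extreme value adaptive training method: fractional steepest descent approach. *IEEE Transactions on Neural Networks and Learning Systems*, 26, 653–662.

Shin, Y., Darbon, J., & Karniadakis, G. E. (2021). A Caputo fractional derivative-based algorithm for optimization. arXiv:2104.02259.

Slawski, M., & Hein, M. (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electronic Journal of Statistics*, 7, 3004–3056.

Vural, N. M., & Erdogdu, M. A. (2024). Pruning is optimal for learning sparse features in high-dimensions. arXiv:2406.08658.

Wahab, A., Khan, S., Naseem, I., & Ye, J. C. (2021). Performance analysis of fractional learning algorithms. arXiv:2110.05201.

Wang, J., Wen, Y., Gou, Y., Ye, Z., & Chen, H. (2017). Fractional-order gradient descent learning of BP neural networks with Caputo derivative. *Neural Networks*, 89, 19–30.

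Warmuth, M. K., Kotłowski, W., & Amid, E. (2021). A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. In *Algorithmic Learning Theory*.

Wei, Y., Kang, Y., Yin, W., & Wang, Y. (2020). Generalization of the gradient method with fractional order gradient direction. *Journal of the Franklin Institute*, 357, 2514–2532.
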